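# A ONE-SIDED PROOF OF THE CONSISTENCY OF THE KERNEL ESTIMATE OF MATUSITA'S AFFINITY

Claude

*Autonomous unpublished manuscript*

### Abstract

The affinity $\rho=\int\sqrt{fg}\,dx$ of two almost everywhere continuous densities on the line can be estimated by $\hat\rho=\int\sqrt{\hat f\hat g}\,dx$, where $\hat f$ and $\hat g$ are kernel estimates with sample size $n$ and bandwidth $a_n\to0$. This note gives a short proof of both consistency theorems of Ahmad [1], using only a lower tail bound at a single point. For any kernel that is a probability density, it is shown that

(i) $E(\hat\rho-\rho)^2\to0$ if $na_n\to\infty$, and (ii) $\hat\rho\to\rho$ with probability one if $\sum_n\exp(-\gamma na_n)<\infty$ for every $\gamma>0$.

No convergence theorem for density estimates is invoked, and neither a bias nor a variance is estimated.

### 1. Introduction

For probability densities $f$ and $g$ on the real line, the affinity of Matusita [8] is

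$$\rho=\int\sqrt{f(x)g(x)}\,dx. \tag{1.1}$$

Suppose that $X_1,X_2,\dots$ are independent with density $f$, and that $Y_1,Y_2,\dots$ are independent with density $g$. Fix a Borel probability density $k$ and positive numbers $a_n\to0$. The estimates of Rosenblatt [11] and Parzen [10],

$$\hat f(x)=\frac1{na_n}\sum_{i=1}^n k\Big(\frac{x-X_i}{a_n}\Big),\qquad \hat g(x)=\frac1{na_n}\sum_{i=1}^n k\Big(\frac{x-Y_i}{a_n}\Big), \tag{1.2}$$

are again probability densities, and substituting them in (1.1) gives

$$\hat\rho=\int\sqrt{\hat f(x)\hat g(x)}\,dx. \tag{1.3}$$

Ahmad [1] considers independent samples, almost everywhere continuous $f$ and $g$, and a bounded kernel with $|u|k(u)\to0$ as $|u|\to\infty$. His Theorem 2.1 gives mean square consistency of $\hat\rho$ when $na_n\to\infty$. His Theorem 2.2 gives strong consistency when, in addition, $k$ is continuous and of bounded variation, $\inf f>0$, $\inf g>0$, $\int fg\,dx<\infty$, and

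$$\sum_{n=1}^\infty\exp(-\gamma na_n^2)<\infty\quad\text{for every }\gamma>0. \tag{1.4}$$

The first proof rests on Parzen's theorems on the bias and the variance of (1.2). The second also needs a uniform convergence lemma from another paper.

The shortest earlier route that I know goes through the convergence of $\int|\hat f-f|\,dx$ to zero. This can be deduced from pointwise consistency by Glick's [7] extension of the theorem of Scheffé [12]; see Devroye and Wagner [6]. Devroye [3] proved it, with probability one, for all $f$ and $k$ whenever $a_n\to0$ and $na_n\to\infty$, and Devroye and Lugosi [5] give a textbook treatment of the $L_1$ theory. The conclusions below follow from Devroye's theorem, so only the proof is offered as new. That theorem, however, contains the whole difficulty. Written out, the $L_1$ route needs an approximation theorem for $E\hat f-f$, a variance bound for $\hat f-E\hat f$ and, for strong consistency, a concentration inequality.

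Here these three ingredients are replaced by the one computation (2.5). Since $\hat f$ and $f$ have the same mass, it is enough to show that $\hat f(x)$ is rarely much *smaller* than $f(x)$. The lower tail of a sum of nonnegative terms is controlled by its Laplace transform, which exists without moment conditions. The integral in that transform need only be bounded from below, and Fatou's lemma does this whatever the tails of $k$ and $f$ may be. The same bound yields both theorems.

The separate devices are classical. The use of equal masses is Scheffé's idea, the exponential form of Markov's inequality is that of Bernstein and Chernoff [2], and Fubini's theorem is used as in Glick [7]. The splitting (2.2) is the first step of Ahmad's own proof.

As in [1], $f$ and $g$ are taken to be continuous almost everywhere; Remark 2.2 removes this assumption. Nothing is required of $k$ beyond being a probability density.

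### 2. Main results

**THEOREM 2.1.** *Under the assumptions just stated, $na_n\to\infty$ implies*

$$E(\hat\rho-\rho)^2\to0. \tag{2.1}$$

**PROOF.** Put $A_n=\int\sqrt{f\hat f}\,dx$ and $B_n=\int\sqrt{g\hat g}\,dx$. The square root of a density has norm one in $L_2$, so $\|\sqrt{\hat f}-\sqrt f\|_2^2=2(1-A_n)$, and likewise for $g$. Applying Schwarz's inequality to each term of

$$\hat\rho-\rho=\int\sqrt g\,\big(\sqrt{\hat f}-\sqrt f\big)\,dx+\int\sqrt{\hat f}\,\big(\sqrt{\hat g}-\sqrt g\big)\,dx, \tag{2.2}$$

and using $(p+q)^2\le2p^2+2q^2$, we get

$$(\hat\rho-\rho)^2\le4(1-A_n)+4(1-B_n). \tag{2.3}$$

By symmetry, it remains to prove that $\liminf EA_n\ge1$.

Fix a continuity point $x$ of $f$ and a number $c$ with $0<c<f(x)$. The nonnegative functions $k_t=(1-e^{-tk})/t$ tend to $k$ pointwise as $t\downarrow0$. By Fatou's lemma we can therefore fix $t>0$ and $\delta>0$ with $f(x)\int k_t(u)\,du>c+\delta$. Since $f(x-a_nu)\to f(x)$ for every $u$, Fatou's lemma also gives

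$$I_n:=\int k_t(u)f(x-a_nu)\,du\ge c+\delta\quad\text{for all large }n. \tag{2.4}$$

The substitution $y=x-a_nu$ shows that

$$E\exp\Big\{-tk\Big(\frac{x-X_1}{a_n}\Big)\Big\}=1-t\int k_t\Big(\frac{x-y}{a_n}\Big)f(y)\,dy=1-ta_nI_n.$$

Hence, by Markov's inequality, independence, and $1-s\le e^{-s}$, for all large $n$,

$$P\{\hat f(x)\le c\}\le e^{tna_nc}\,Ee^{-tna_n\hat f(x)}=e^{tna_nc}(1-ta_nI_n)^n\le e^{-t\delta na_n}. \tag{2.5}$$

As $na_n\to\infty$, it follows that $E\sqrt{\hat f(x)}\ge\sqrt c\,P\{\hat f(x)>c\}\to\sqrt c$. Letting $c\uparrow f(x)$ gives $\liminf E\sqrt{\hat f(x)}\ge\sqrt{f(x)}$. This is trivial where $f(x)=0$, so it holds for almost every $x$. By Fubini's theorem and Fatou's lemma,

$$\liminf EA_n=\liminf\int\sqrt{f(x)}\,E\sqrt{\hat f(x)}\,dx\ge\int f(x)\,dx=1.\qquad\square$$

**THEOREM 2.2.** *Under the same assumptions, if $\sum_{n=1}^\infty\exp(-\gamma na_n)<\infty$ for every $\gamma>0$, then*

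$$\hat\rho\to\rho\quad\text{with probability one}. \tag{2.6}$$

**PROOF.** The bound (2.5) is now summable in $n$. Apply the Borel–Cantelli lemma for each rational $c$ in $(0,f(x))$. This shows, for almost every $x$, that $\liminf\hat f(x)\ge f(x)$ with probability one. Since $\hat f(x)$ is jointly measurable in $x$ and the sample, Fubini's theorem shows that, with probability one, the same inequality holds for almost every $x$. On that event Fatou's lemma gives $\liminf A_n\ge\int f\,dx=1$. The same is true of $B_n$, and (2.3) completes the proof. $\square$

*Remark 2.1.* These two theorems contain those of [1]. Indeed, $a_n^2\le a_n$ for large $n$, so (1.4) implies the hypothesis of Theorem 2.2, and Ahmad's additional conditions were not used. Dropping $\inf f>0$ and $\inf g>0$ matters, because no density on the whole line has a positive infimum. If the infima are meant to be taken over the supports, that case is covered as well.

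The remaining remarks go beyond the statements of [1] and are not needed for them.

*Remark 2.2.* Both theorems hold for arbitrary densities $f$ and $g$. Continuity was used only to obtain (2.4). By Lebesgue's differentiation theorem, almost every $x$ satisfies $\int_{-R}^R|f(x-a_nu)-f(x)|\,du\to0$ for all $R>0$. Since $0\le k_t\le1/t$,

$$I_n\ge f(x)\int_{-R}^Rk_t(u)\,du-\frac1t\int_{-R}^R|f(x-a_nu)-f(x)|\,du.$$

Letting $n\to\infty$ and then $R\to\infty$ gives $\liminf I_n\ge f(x)\int k_t(u)\,du$, and hence (2.4), at every such $x$.

*Remark 2.3.* At the price of one outside result, (2.6) holds whenever $na_n\to\infty$. The argument is Devroye's [4]. McDiarmid's inequality [9] states that if a function $Z$ of $n$ independent variables changes by at most $b$ when any one of them is changed, then $P\{Z-EZ\ge\varepsilon\}\le\exp\{-2\varepsilon^2/(nb^2)\}$ for every $\varepsilon>0$. It applies to $J_n=\int|\hat f-f|\,dx$ with $b=2/n$, and gives the summable bound $\exp(-n\varepsilon^2/2)$. From $(\sqrt p-\sqrt q)^2\le|p-q|=|\sqrt p-\sqrt q|(\sqrt p+\sqrt q)$ and Schwarz's inequality,

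$$2(1-A_n)\le J_n\le\sqrt{8(1-A_n)}.$$

The proof of Theorem 2.1 and the right-hand inequality give $EJ_n^2\to0$, so $EJ_n\to0$. The Borel–Cantelli lemma then gives $J_n\to0$, and hence $A_n\to1$, with probability one. The same holds for $B_n$, and (2.3) applies.
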